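# Semi-Parametric Policy Learning with Continuous Actions: Regret Below the Entropy Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy learning from observational data when the value is linear in known features of the action, with unknown context-dependent coefficients. Demirer, Syrgkanis, Lewis and Chernozhukov bound the regret by an entropy integral, evaluated at the semi-parametric efficient variance, plus the squared first-stage error. We show that the same first stages support a smaller leading term. The integrand can be capped at the error $h$ of the outcome regression, and the part of the variance due to heterogeneity across contexts can be removed. For policy classes with entropy $\epsilon^{-q}$, $q>2$, the leading term falls from $n^{-1/q}$ to $h^{1-2/q}n^{-1/q}$. The algorithm does not need to know $h$. The resulting rate is minimax optimal, up to constants, for every entropy function. Our algorithm may leave the policy class, and we prove that this is necessary when the context distribution is unknown.

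## 1 Introduction

We observe $n$ independent copies of $x=(y,a,z)$, consisting of a reward, an action in $\mathcal A$ and a context in $\mathcal Z$. The logging policy is unknown. Following [4], we assume
$$\mathbb E[y\mid a,z]=\langle\theta_0(z),\phi(a,z)\rangle,\tag{1}$$
where $\phi$ is a known map into $\mathbb R^p$ and $\theta_0$ is unknown. For a policy $\pi:\mathcal Z\to\mathcal A$, write $u_\pi(z)=\phi(\pi(z),z)$ and $V(\pi)=\mathbb E\langle\theta_0,u_\pi\rangle$. We seek a policy $\hat\pi$ with small regret $\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)$ against a class $\Pi$.

Suppose that $\theta_0$ and $\Sigma_0(z)=\mathbb E[\phi\phi^T\mid z]$ are estimated with root mean squared error $h$. The main theorem of [4] gives, with probability $1-\delta$, regret of order
$$\int_0^{\sqrt{V_2^0}}\min\Big\{1,\sqrt{H(\epsilon)/n}\Big\}\,d\epsilon+\sqrt{\frac{V_2^0\log(1/\delta)}{n}}+h^2.\tag{2}$$
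Here $H$ is the entropy of the class, $V_2^0$ is the largest efficient variance of a value difference between near-optimal policies, and their entropy integral is written in an equivalent form. The leading term of (2) does not benefit from an accurate regression.

**Main contributions.** We replace that term by the *capped entropy integral*
$$\kappa_{h,\sigma}(r)=\int_0^r\min\Big\{h,\ \sigma\sqrt{H(\epsilon)/n}\Big\}\,d\epsilon.\tag{3}$$
Here $\sigma$ is the scale of the regression residuals and $r$ is the distance from a pilot policy to the comparator (Theorem 1).

The cap improves the rate for large classes. If $H(\epsilon)=\epsilon^{-q}$ with $q>2$, then (2) gives $n^{-1/q}+h^2$, and the policy that is greedy for the fitted regression gives $h$. We obtain $h^{1-2/q}n^{-1/q}+h^2$. The factor $\sigma$ also helps for VC classes, because only the outcome-noise part of $V_2^0$ remains (Corollary 2). We prove matching lower bounds (Theorems 3 and 4). We also show that no rule choosing among the members of $\Pi$ and the greedy policy attains our rate (Theorem 5).

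**Robustness to mis-specification.** The upper bounds use (1) only through $\mathbb E[\phi\,(y-\langle\theta_0,\phi\rangle)\mid z]=0$. If (1) fails, they hold for the value defined by the conditional least squares projection, as in [4].

**Double robustness.** The error of $\hat\Sigma$ enters only through its product with the error of $\hat\theta$. Up to second-order terms, our output is also at least as good as the pilot. It therefore inherits (2), or the guarantee of any other method used as the pilot.

**Related Literature.** The regret bounds for doubly robust policy optimization in [1, 4, 5] aim to match empirical risk minimization (ERM) with known nuisance functions. Faster rates are available under margin-type conditions [6, 10, 14]. Sawarni et al. [21] combine a margin condition with a regression oracle. We assume no margin condition.

The closest work is by Bibaut et al. [3], who observe that a learnable environment can offset a complex policy class. They obtain root-$n$ regret beyond the Donsker regime, provided that a product of a policy error and a nuisance error is $O(n^{-1/2})$. We need no condition on a policy error, and we determine what entropy and first-stage accuracy alone imply.

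Saito et al. [19, 20] use importance weighting between clusters of actions and regression within them. We apply this division of labor to a cover of the policy class. An analogous gain is known for estimating smooth densities under integral probability metrics [13]. Building a cover on one fold and selecting on another follows [18]. We also use Moreau's envelope [17] and a variance-sensitive selection rule in the spirit of [16].

Our lower bounds are in the structure-agnostic model of [2]. There the product of errors is known to be unavoidable for treatment effect estimation [11], and our proof for that term adapts the same idea. Knowledge of the nuisance hypothesis classes can reduce the product term for scalar parameters [7, 8, 9]. Those results concern the remainder, while ours concern the leading term.

## 2 Proximal Off-Policy Evaluation and Optimization

The estimates $\hat\theta,\hat\Sigma$ and a pilot policy $\pi_0$ come from separate data, on which we condition. We write $\|f\|_2^2=\mathbb E\|f(z)\|^2$, with the Frobenius norm for matrices. For a sample $S$, the empirical versions are $\mathbb E_S$ and $\|f\|_S$.

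**Assumption 1.** The space $\mathcal A$ is compact metric, $\phi$ is continuous in $a$, and $\mathbb Ey^2<\infty$. For some $B\ge1$, the norm $\|\phi\|$ and the operator norms of $\Sigma_0^{-1}$ and $\hat\Sigma^{-1}$ are at most $B$. Finally,
$$\|\hat\theta-\theta_0\|_2\le h_\theta,\qquad\|\hat\Sigma-\Sigma_0\|_2\le h_\Sigma.$$

We assume the usual measurability of suprema and selections. Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $B$.

Let $e=y-\langle\hat\theta(z),\phi(a,z)\rangle$ be the residual. Choose any $\sigma>0$, let $[e]_\sigma$ be $e$ clipped to $[-\sigma,\sigma]$, and put
$$\xi(x)=\hat\Sigma(z)^{-1}\phi(a,z)[e]_\sigma,\qquad T_\sigma=\mathbb E(|e|-\sigma)_+.$$
If $\sigma$ bounds the residuals, then $T_\sigma=0$ and $\langle\hat\theta+\xi,u_\pi\rangle$ is the doubly robust score of [4].

We modify the regression part of this score. For $\lambda\in(0,\infty]$, define the Huber penalty
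$$\rho_\lambda(w)=\max_{\|v\|\le L}\Big\{\langle v,w\rangle-\frac{\|v\|^2}{4\lambda}\Big\},\qquad L=2B^2\sigma.\tag{4}$$
It equals $\lambda\|w\|^2$ for $\|w\|\le L/(2\lambda)$ and has slope $L$ beyond that. The *proximal score* is
$$s_\lambda(x,u)=\langle\xi(x),u\rangle+\max_{a'\in\mathcal A}\Big\{\langle\hat\theta(z),\phi(a',z)\rangle-\rho_\lambda\big(\phi(a',z)-u\big)\Big\}.\tag{5}$$
We abbreviate $s_\lambda(x,u_\pi(z))$ to $s_\lambda(\pi)$. The *proximal policy* $\pi^\lambda$ plays a maximizer $a'$ in (5) at $u=u_\pi(z)$.

Up to small errors, $\mathbb Es_\lambda(\pi)$ is at least the value of every policy near $\pi$ and at most the value of $\pi^\lambda$ (Lemma 7). It therefore suffices to maximize the score over a coarse cover of $\Pi$. Moreover, (5) is $3B^2\sigma$-Lipschitz in $u$, however large $\hat\theta$ is. These two facts produce the cap and the factor $\sigma$ in (3).

**Remark 1 (Finitely Many Actions).** If $\phi(a,z)$ is the $a$-th basis vector, then $\pi^\lambda$ follows $\pi$ unless the estimated advantage of the greedy action exceeds a threshold. In that case it plays the greedy action.

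**Remark 2 (Linear Values).** If $\phi(a,z)=a$, $\mathcal A$ is convex and $\|\hat\theta(z)\|\le L$, then $\pi^\lambda(z)$ can be taken to be the projection of $\pi(z)+\hat\theta(z)/(2\lambda)$ onto $\mathcal A$.

## 3 Theoretical Analysis

Let $n=3m\ge6$, $\delta\le1/2$ and $\ell=\log(\log(n)/\delta)$. Define the grid $\mathcal D=\{2^j/n:0\le j\le\lceil\log_2(4Bn^2)\rceil\}$, and let $C_*$ be a sufficiently large constant depending only on $B$.

**Algorithm 1 (Proximal ERM).**

1. Split the data into folds $S_1,S_2,S_3$ of size $m$.
2. For each $\alpha\in\mathcal D$, find a smallest $\alpha$-cover $\Pi_\alpha\subseteq\Pi$ for the distance $\|u_\pi-u_{\pi'}\|_{S_1}$.
3. For each $\alpha,R\in\mathcal D$ and $\lambda\in\sigma\mathcal D$, let $\tilde\pi$ maximize $\mathbb E_{S_2}s_\lambda(\pi)$ over those $\pi\in\Pi_\alpha\cup\{\pi_0\}$ with $\|u_\pi-u_{\pi_0}\|_{S_2}\le R$. Record $\tilde\pi^\lambda$ as a candidate. Also record $\pi_0$ and every $\pi_0^\lambda$.
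4. Let $\hat c$ maximize $\mathbb E_{S_3}s_\infty(c)-C_*\sigma\|u_c-u_{\pi_0}\|_{S_3}\sqrt{\ell/n}$ over the candidates $c$. Return $\hat\pi=\hat c^{\,\infty}$.

The output is a deterministic policy that need not lie in $\Pi$. Our claims are statistical, since the covers can be exponentially large.

**Regret bound.** We measure the size of $\Pi$ through its features.

**Assumption 2.** The function $H:[0,\infty)\to[0,\infty]$ is non-increasing. For every $\epsilon$ and every sample $S$ of at most $n$ contexts, $\{u_\pi:\pi\in\Pi\}$ has an $\epsilon$-cover in $\|\cdot\|_S$ by at most $e^{H(\epsilon)}$ of its members.

We take $H=0$ on $[2B,\infty)$, which loses nothing. The bound of [4] is stated for the entropy of the scores. When rewards and first stages are bounded, that entropy at scale $\epsilon$ is at most $H$ at a constant multiple of $\epsilon$.

**Theorem 1 (Capped-Entropy Policy Regret).** *Let Assumptions 1 and 2 hold and let $\ell\le n$. Fix $\pi\in\Pi$ and $r\ge\|u_\pi-u_{\pi_0}\|_2$. With probability $1-\delta$, Algorithm 1 satisfies both*
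$$V(\pi)-V(\hat\pi)\lesssim\kappa_{h_\theta,\sigma}(r)+\sigma r\sqrt{\frac\ell n}+h_\theta h_\Sigma+T_\sigma+\min\Big\{\frac{h_\theta^2}\sigma,\frac{\sigma H(r)}n\Big\}+\frac{\sigma\ell}n\tag{6}$$
*and*
$$V(\pi_0)-V(\hat\pi)\lesssim h_\theta h_\Sigma+T_\sigma+\sigma\ell/n.\tag{7}$$

The proof is in Appendix B. The algorithm uses none of $h_\theta,h_\Sigma,H,r$, and the $\log\log n$ in $\ell$ is what we pay for this.

To compare with (2), let $\varepsilon=y-\langle\theta_0,\phi\rangle$ and $f=u_\pi-u_{\pi'}$. At the true nuisance functions, the difference of two doubly robust scores has variance
$$\operatorname{Var}\langle\theta_0,f\rangle+\mathbb E\big[\varepsilon^2\langle\Sigma_0^{-1}\phi,f\rangle^2\big].\tag{8}$$
Let $\pi_*$ be optimal in $\Pi$, and let $\Pi_*=\{\pi\in\Pi:V(\pi_*)-V(\pi)\le\epsilon_n\}$ be a regret slice. The quantity $V_2^0$ is the supremum of (8) over $\pi,\pi'\in\Pi_*$. Let $W\le V_2^0$ be the supremum of its second term alone.

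**Corollary 2 (Noise-Variance Regret).** *In the setting of Theorem 1, suppose that $h_\theta,h_\Sigma\le h$, $|\varepsilon|\le\sigma/2$ and $\mathbb E[\varepsilon^2\mid a,z]\ge c_0\sigma^2$ for some $c_0>0$. If $\pi_0\in\Pi_*$, then with probability $1-\delta$,*
$$V(\pi_*)-V(\hat\pi)\lesssim\int_0^{\sqrt W}\min\Big\{\frac h\sigma,\sqrt{\frac{H(\epsilon/\sigma)}n}\Big\}\,d\epsilon+\sqrt{\frac{W\ell}n}+\Big(1+\frac1\sigma\Big)h^2+\frac{\sigma\ell}n.$$
*The constant depends on $B$ and $c_0$.*

The output of [4] lies in their slice with high probability, so it can serve as $\pi_0$. The lower bound on the noise is used only to convert distances into variances.

**Minimax optimality.** Consider the *quadratic model* $\mathcal A=[-1,1]$, $\phi(a,z)=(a,a^2)$. An *instance* is a distribution obeying (1), together with functions $\hat\theta,\hat\Sigma$, such that Assumption 1 holds with $B=2$ and $|e|\le\sigma$. A learner knows $\Pi,\hat\theta,\hat\Sigma,h_\theta,h_\Sigma,\sigma$, sees $n$ observations, and may output any policy. Let $\mathfrak R(\Pi)$ be the minimax expected regret. We take $\sigma/\sqrt n\le h_\theta\le\sigma$ and $0\le h_\Sigma\le1$.

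**Theorem 3 (Minimax Regret).** *For every non-increasing $H$ with $H(1)\ge1$,*
$$\sup_\Pi\mathfrak R(\Pi)\asymp\kappa_{h_\theta,\sigma}(1)+h_\theta h_\Sigma,$$
*where the supremum is over context spaces and classes satisfying Assumption 2. Moreover, for each $r\in[n^{-1/2},1]$ there is such a class, with $\|u_\pi-u_{\pi'}\|\le r$ everywhere for all its members, for which $\mathfrak R(\Pi)\gtrsim\kappa_{h_\theta,\sigma}(r)$. All constants are absolute.*

The bound is also nearly sharp class by class. Let $N_Q(\epsilon)$ be the covering number of $\Pi$ in $L^2(Q)$, with centers in $\Pi$.

**Theorem 4 (Lower Bound for Every Class).** *For every $\Pi$, $Q$ and $\epsilon$ with $N_Q(\epsilon)<\infty$,*
$$\mathfrak R(\Pi)\gtrsim\epsilon\min\Big\{h_\theta,\ \sigma\epsilon,\ \sigma\sqrt{\log N_Q(\epsilon)/n}\Big\}.$$
*If $\mathcal Z$ is infinite and $\Pi$ contains the constants $\pm1/6$, then also $\mathfrak R(\Pi)\gtrsim h_\theta h_\Sigma$. If in addition $\sigma=1$, $h_\theta=h_\Sigma=h$, and $H$ is the smallest function satisfying Assumption 2, then*
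$$\frac{\kappa_{h,1}(1)+h^2}{1+\log(1/h)}\lesssim\mathfrak R(\Pi)\lesssim\kappa_{h,1}(1)+h^2.$$

Both theorems are proved in Appendix C.

**Example 1 (VC-Type Policies).** Let $H(\epsilon)\lesssim d\log(2+1/\epsilon)$. The integral in Corollary 2 is $O\big(\sqrt{Wd\log(2+\sigma^2/W)/n}\big)$. The corresponding bound in [4] scales with $\sqrt{V_2^0}$, and $V_2^0/W$ can be arbitrarily large.

**Example 2 (Smooth Policies).** Let $\Pi$ be a Hölder ball of order $s$ on $[0,1]^d$, and let $\phi$ be Lipschitz in $a$. Then $H(\epsilon)=O(\epsilon^{-q})$ with $q=d/s$ [12]. If $q>2$, splitting (3) at $\epsilon=(\sigma^2/(nh^2))^{1/q}$ gives
$$\kappa_{h,\sigma}(2B)=O\big(h^{1-2/q}(\sigma^2/n)^{1/q}\big).$$
For fixed $\sigma$, this is of smaller order than both $n^{-1/q}$ and $h$ whenever $n^{-1/2}\ll h\ll1$.

**Extension: Proper Learning.** A learner is *proper* if its output lies in $\Pi$. The next result shows that no sharper analysis of a proper learner could give Theorem 1.

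**Theorem 5 (Leaving the Class Is Necessary).** *Consider the quadratic model with $\|\theta_0\|\le2$.*

*(a) For every non-increasing $H$ with $H(1)\ge1$, there is a class satisfying Assumption 2 on which every proper learner has worst-case expected regret $\gtrsim\kappa_{1,1}(1)$. This holds even with noiseless rewards and exact first stages.*

*(b) For $q>2$ and $0<h\le1$, there is a class with $H(\epsilon)\le\epsilon^{-q}$ on which every learner that outputs a member of $\Pi$ or the greedy policy of $\hat\theta$ has worst-case expected regret $\gtrsim\min\{h,n^{-1/q}\}$. Here $h_\theta=h$, $h_\Sigma=0$ and $\sigma=1$.*

The obstacle is the unknown context distribution. When that distribution is known, let $\bar\pi$ be the point of $\Pi_\alpha$ nearest to $\pi$ on $S_1$, and set
$$\hat V(\pi)=\mathbb E\langle\hat\theta,u_\pi\rangle+\mathbb E_{S_2}\langle\xi,u_{\bar\pi}\rangle.$$

**Theorem 6 (Known Context Distribution).** *Let Assumptions 1 and 2 hold, with $\sigma/\sqrt n\le h_\theta\le\sigma$ and $\log(1/\delta)\le n$. Let $\alpha$ be the smallest element of $\mathcal D$ with $\sigma^2H(\alpha)\le nh_\theta^2$. With probability $1-\delta$,*
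$$\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\lesssim\kappa_{h_\theta,\sigma}(1)+\sigma\sqrt{\log(1/\delta)/n}+h_\theta h_\Sigma+T_\sigma.$$

Maximizing $\hat V$ over $\Pi$ is thus a proper learner with the capped rate. Both theorems are proved in Appendix D.

## 4 Application: Personalized Pricing

Under linear demand, expected revenue is quadratic in the price. We use the quadratic model, with $a$ a normalized price change and $y$ the resulting change in revenue. Let $\Pi$ consist of all $1$-Lipschitz pricing rules on $[0,1]^d$, $d\ge3$. Take $\sigma=1$ and $h_\theta=h_\Sigma=h$. Then, with constants depending on $d$,
$$\mathfrak R(\Pi)\asymp h^{1-2/d}n^{-1/d}+h^2.$$
The upper bound follows from Theorem 3 and Example 2. For the lower bound, apply Theorem 4 with $Q$ uniform and $\epsilon=c(nh^2)^{-1/d}$ for a small constant $c$, so that $\log N_Q(\epsilon)\gtrsim\epsilon^{-d}$ [12]. If $\epsilon\ge h$, this gives $\epsilon h$. Otherwise the lower bound $h^2$ already exceeds $\epsilon h$.

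At the customary first-stage rate $h=n^{-1/4}$, the guarantees are as follows.

| $d$ | Bound (2) | Greedy policy | Minimax regret |
|---|---|---|---|
| 3 | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-5/12}$ |
| 4 | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-3/8}$ |
| 10 | $n^{-1/10}$ | $n^{-1/4}$ | $n^{-3/10}$ |

Our hard instances have small curvature in the price. They do not rule out faster rates when the demand slope is bounded away from zero.

## 5 Application: Costly Resource Allocation

Let $\phi(a,z)=a$, and charge a known cost $\frac\mu2\|a\|^2$ for the allocation $a$. We subtract this cost from the value and inside the maximum in (5). The proof of Theorem 1 is unchanged, because it never uses the form of the fitted value. Suppose that $\mathcal A$ is convex and contains the greedy allocation $g=\hat\theta(z)/\mu$. The first-order condition gives
$$\pi^\lambda(z)=g+\min\Big\{\frac{2\lambda}{\mu+2\lambda},\ \frac L{\mu\|\pi(z)-g\|}\Big\}\big(\pi(z)-g\big).$$
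So the proximal step shrinks each allocation toward the greedy one.

## References

[1] S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

[2] S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

[3] A. Bibaut, H. Zenati, T. Rahier and N. Kallus. Functional natural policy gradients. arXiv:2603.28681.

[4] M. Demirer, V. Syrgkanis, G. Lewis and V. Chernozhukov. Semi-parametric efficient policy learning with continuous actions. arXiv:1905.10116.

[5] D. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 2023.

[6] S. Girard et al. Fast best-in-class regret for contextual bandits. arXiv:2510.15483.

[7] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

[8] Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

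[9] H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

[10] Y. Hu, N. Kallus, X. Mao and Y. Wu. Contextual linear optimization under partial feedback. arXiv:2405.16564.

[11] J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

[12] A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

[13] T. Liang. How well generative adversarial networks learn distributions. *JMLR*, 2021.

[14] A. Luedtke and A. Chambaz. Faster rates for policy learning. arXiv:1704.06431.

[15] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[16] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[17] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 1965.

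[18] A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

[19] Y. Saito, Q. Ren and T. Joachims. Off-policy evaluation for large action spaces via conjunct effect modeling. arXiv:2305.08062.

[20] Y. Saito, J. Yao and T. Joachims. POTEC: Off-policy learning for large action spaces via two-stage policy decomposition. arXiv:2402.06151.

[21] A. Sawarni, J. Jin, J. Whitehouse and V. Syrgkanis. Policy learning with abstention. arXiv:2510.19672.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of the Proximal Comparison Lemma

Dividing $y,\theta_0,\hat\theta,\lambda$ by $\sigma$ divides all scores and values by $\sigma$. We therefore set $\sigma=1$ in all proofs of upper bounds. Write $\Delta=\theta_0-\hat\theta$, $\bar h=\min\{h_\theta,B^2\}$ and $T=T_\sigma$.

By (4), $\rho_\lambda$ is even, convex and $2B^2$-Lipschitz, and $\rho_\lambda(2w)\le4\rho_\lambda(w)$. Hence, for finite $\lambda$,
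$$0\le\rho_\lambda(w)\le\lambda\|w\|^2,\qquad\rho_\lambda(w+w')\le2\rho_\lambda(w)+2\rho_\lambda(w').\tag{9}$$
Taking $v=(\lambda\wedge1)w$ in (4) gives
$$\rho_\lambda(w)\ge\tfrac34(\lambda\wedge1)\|w\|^2\quad\text{for }\|w\|\le2B.\tag{10}$$

**Lemma 7.** *Let $\beta_\lambda=\bar h^2/(2\lambda)+B^2h_\theta h_\Sigma+3B^3T$. For all policies $\pi,\pi'$ and all $\lambda\in(0,\infty]$,*
$$V(\pi')-\tfrac32\mathbb E\rho_\lambda(u_{\pi'}-u_\pi)-\beta_\lambda\ \le\ \mathbb Es_\lambda(\pi)\ \le\ V(\pi^\lambda)-\tfrac12\mathbb E\rho_\lambda(u_{\pi^\lambda}-u_\pi)+\beta_\lambda.$$

*Proof.* Since $\mathbb E[\phi e\mid z]=\Sigma_0\Delta$, we have
$$\mathbb E[\xi\mid z]-\Delta=\hat\Sigma^{-1}(\Sigma_0-\hat\Sigma)\Delta-\hat\Sigma^{-1}\mathbb E[\phi\,(e-[e]_1)\mid z].$$
By Cauchy–Schwarz,
$$|\mathbb E\langle\xi-\Delta,u_\pi\rangle|\le B^2h_\theta h_\Sigma+B^3T.\tag{11}$$
We also have $\|\Delta\|\le B^2\mathbb E[\,|e|\mid z]$. So the projection $\Delta'$ of $\Delta$ onto the ball of radius $B^2$ satisfies $\|\Delta'\|_2\le\bar h$ and $\mathbb E\|\Delta-\Delta'\|\le B^2T$. Take $v=\pm2\Delta'$ in (4). For any function $w$ with $\|w\|\le2B$, this gives
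$$|\mathbb E\langle\Delta,w\rangle|\le\tfrac12\mathbb E\rho_\lambda(w)+\bar h^2/(2\lambda)+2B^3T.\tag{12}$$
Now evaluate the expression in (5) at $a'=\pi'(z)$, and put $w=u_{\pi'}-u_\pi$. Then
$$\mathbb Es_\lambda(\pi)\ge V(\pi')-\mathbb E\rho_\lambda(w)-\mathbb E\langle\Delta,w\rangle+\mathbb E\langle\xi-\Delta,u_\pi\rangle,$$
with equality when $\pi'=\pi^\lambda$. Both claims follow from (11) and (12). ∎

## B Proof of Main Regret Theorem 1

We first prove a general localization lemma. Its part (c) transfers an empirical cover to the population without paying for entropy below the scale of the cover.

**Lemma 8.** *Let $\mathcal G$ be a class of functions $\mathcal Z\to\mathbb R^p$ bounded in norm by $2B$. Suppose that on any $2m$ points it has an $\epsilon$-cover by at most $e^{K(\epsilon)}$ members, with $K$ non-increasing. Let $t\ge1$, $K(R)+t\le mR^2$, $0<\alpha\le R$ and $0<\lambda<\infty$. Let $\psi(x,w)$ be $3B^2$-Lipschitz in $w$, with $\psi(x,0)=0$. For $\eta\ge0$, put*
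$$\mathcal E(\eta)=\int_0^R\sqrt{K(\epsilon\vee\eta)/m}\,d\epsilon+R\sqrt{t/m}.$$
*For an i.i.d. sample $S$ of size $m$, with probability $1-Ce^{-t}$, every $f\in\mathcal G$ satisfies:*

*(a) if $\|f\|_S\le R$, then $\|f\|_2\lesssim R$;*

*(b) if $\|f\|_S\le R$, then $|(\mathbb E_S-\mathbb E)\psi(x,f(z))|\lesssim\mathcal E(0)$;*

*(c) if $\|f\|_S\le\alpha$, then $\mathbb E\rho_\lambda(f)\lesssim\lambda\alpha^2+\mathcal E(\alpha)$.*

*Proof.* Let $S'$ be an independent copy of $S$, and let $U$ be the pooled sample. Condition on the unordered pairs $\{x_i,x_i'\}$, so that only independent random swaps remain. Both $\|\cdot\|_S$ and $\|\cdot\|_{S'}$ are at most $\sqrt2\|\cdot\|_U$.

*Step 1: norms.* For fixed $g$, the difference $\|g\|_{S'}^2-\|g\|_S^2$ is a Rademacher sum whose squared coefficients total at most $8B^2\|g\|_U^2/m$. By Hoeffding's inequality, it is at most $4B\|g\|_U\sqrt{s/m}$ with probability $1-e^{-s}$. Since $\|g\|_U\le\|g\|_S+\|g\|_{S'}$, on this event $\|g\|_{S'}\le\|g\|_S+4B\sqrt{s/m}$.

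Take $s=K(R)+t$ and a union bound over an $R$-cover in $\|\cdot\|_U$. With probability $1-e^{-t}$, for all $f\in\mathcal G$,
$$\|f\|_S\le R\ \Longrightarrow\ \|f\|_{S'}\le(1+2\sqrt2+4B)R\le8BR.\tag{13}$$

*Step 2: chaining.* We use Dudley's inequality [22, Theorem 8.1.6]. If a process has sub-Gaussian increments for a metric with covering numbers $N(\epsilon)$ and diameter $D$, then with probability $1-2e^{-t}$ its oscillation is at most a constant times $\int_0^D\sqrt{\log N(\epsilon)}\,d\epsilon+D\sqrt t$.

The process $(\mathbb E_{S'}-\mathbb E_S)\psi(x,f(z))$ vanishes at $f=0$ and has sub-Gaussian increments for the metric $C\|f-g\|_U/\sqrt m$. Every subset of $\mathcal G$ has entropy at most $K(\epsilon/2)$. Apply the inequality on $\{f\in\mathcal G:\|f\|_U\le9BR\}\cup\{0\}$, and use that the integrand is non-increasing. Together with (13), this gives
$$\|f\|_S\le R\ \Longrightarrow\ |(\mathbb E_{S'}-\mathbb E_S)\psi(x,f(z))|\lesssim\mathcal E(0).\tag{14}$$

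Next take an $\alpha$-cover of $\mathcal G$ in $\|\cdot\|_U$, and keep the members $g$ with $\|g\|_U\le9BR$. This set has entropy at most $K((\epsilon/2)\vee\alpha)$. The same inequality, with $\rho_\lambda$ in place of $\psi$, gives $|(\mathbb E_{S'}-\mathbb E_S)\rho_\lambda(g)|\lesssim\mathcal E(\alpha)$ for all these $g$.

If $\|f\|_S\le\alpha$, then by (13) its nearest cover point $g$ was kept, and $\|g\|_S\le(1+\sqrt2)\alpha$. By (9),
$$\mathbb E_{S'}\rho_\lambda(f)\le2\mathbb E_{S'}\rho_\lambda(g)+4\lambda\alpha^2\lesssim\lambda\alpha^2+\mathcal E(\alpha).\tag{15}$$
Statements (13)–(15) hold together with probability $1-5e^{-t}$.

*Step 3: removing $S'$.* For a fixed function $F$ with values in $[0,M]$, Chebyshev's inequality gives $\mathbb E_{S'}F\ge\frac12\mathbb EF-M/m$ with probability at least $1/2$. Note also that $1/m\le R^2$ and $1/m\le\mathcal E(\alpha)$.

Suppose $S$ admits an $f$ that violates (a) or (c) with a large constant. Fix this $f$, and take $F=\|f\|^2$ or $F=\rho_\lambda(f)$. Then (13) or (15) fails with conditional probability at least $1/2$.

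Suppose instead that (a) holds and some $f$ violates (b) with a large constant. Then $\operatorname{Var}\psi(x,f(z))\lesssim R^2$. By Chebyshev's inequality, (14) fails with conditional probability at least $1/2$.

Hence (a)–(c) hold with probability $1-10e^{-t}$. ∎

We next analyze a single candidate from Step 3 of the algorithm.

**Lemma 9.** *There is a constant $C_1\ge2$ with the following property. Fix $\pi\in\Pi$, $t\ge1$, positive finite $\alpha,\lambda$, and $\bar r\ge\max\{\alpha,\|u_\pi-u_{\pi_0}\|_2\}$ with $H(\bar r)+t\le m\bar r^2$. Compute $\tilde\pi$ with parameters $\alpha$, $\lambda$ and $R\in[C_1\bar r,2C_1\bar r]$, and let $w=u_{\tilde\pi^\lambda}-u_{\tilde\pi}$. With probability $1-Ce^{-t}$, we have $\|u_{\tilde\pi}-u_{\pi_0}\|_2\lesssim\bar r$ and*
$$V(\pi)-V(\tilde\pi^\lambda)+\tfrac12\mathbb E\rho_\lambda(w)\lesssim\lambda\alpha^2+\beta_\lambda+\mathcal E,$$
*where $\mathcal E=\int_0^{\bar r}\sqrt{H(\epsilon\vee\alpha)/m}\,d\epsilon+\bar r\sqrt{t/m}$.*

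*Proof.* Let $\bar\pi\in\Pi_\alpha$ be nearest to $\pi$ on $S_1$. Apply Lemma 8(a),(c) on $S_1$ to $\{u_{\pi'}-u_\pi:\pi'\in\Pi\}$, with radius $\bar r$. This gives
$$\|u_{\bar\pi}-u_\pi\|_2\lesssim\bar r,\qquad\mathbb E\rho_\lambda(u_{\bar\pi}-u_\pi)\lesssim\lambda\alpha^2+\mathcal E.$$
Condition on $S_1$. By Bernstein's inequality, with probability $1-e^{-t}$,
$$\|u_{\bar\pi}-u_{\pi_0}\|_{S_2}^2\le2\|u_{\bar\pi}-u_{\pi_0}\|_2^2+Ct/m\le C_1^2\bar r^2$$
for a suitable $C_1$. So $\bar\pi$ is feasible in Step 3.

Now apply Lemma 8(a),(b) on $S_2$ to $\{u_{\pi'}-u_{\pi_0}:\pi'\in\Pi_\alpha\}$, with radius $R$ and
$$K(\epsilon)=H((\epsilon/2)\vee\alpha),\qquad\psi(x,v)=s_\lambda(x,u_{\pi_0}(z)+v)-s_\lambda(x,u_{\pi_0}(z)).$$
This is allowed because $K(R)\le H(\bar r)$. The conclusions hold trivially for $\pi'=\pi_0$. We obtain $\|u_{\tilde\pi}-u_{\pi_0}\|_2\lesssim\bar r$ and, by optimality of $\tilde\pi$,
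$$\mathbb Es_\lambda(\tilde\pi)\ge\mathbb Es_\lambda(\bar\pi)-C\mathcal E.$$
Apply the upper bound of Lemma 7 to the left side, and its lower bound, with comparator $\pi$, to the right side. ∎

**Proof of Theorem 1.** Put $h=\max\{\bar h,\sqrt{\ell/n}\}\le B^2$ and $\omega(\epsilon)=\min\{h,\sqrt{H(\epsilon)/n}\}$. Define
$$\Gamma=\int_0^r\omega+r\sqrt{\ell/n}+\omega(r)^2+\ell/n+h_\theta h_\Sigma+T.$$
Since $\omega\le\min\{h_\theta,\sqrt{H/n}\}+\sqrt{\ell/n}$, this is at most a constant times the right side of (6). We may assume $1/n\le r\le2B$, because moving $r$ to the nearest point of this interval increases $\Gamma$ by at most $C/n$.

*A good candidate exists.* We claim that, with probability $1-\delta/2$, some candidate $c=\tilde\pi^\lambda$, with $w=u_c-u_{\tilde\pi}$, satisfies
$$V(\pi)-V(c)+\tfrac12\mathbb E\rho_\lambda(w)\lesssim\Gamma,\qquad\|u_{\tilde\pi}-u_{\pi_0}\|_2\sqrt{\ell/n}\lesssim\Gamma,\qquad h^2/\lambda\lesssim\Gamma.\tag{16}$$

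Suppose first that $H(r)>nh^2$. Then $\int_0^r\omega=hr$. Take $\tilde\pi=\pi_0$ and $\lambda\in\mathcal D$ with $\lambda\asymp h/r$. By Lemma 7 and (9), the first quantity in (16) is at most $\frac32\lambda r^2+2\beta_\lambda\lesssim\Gamma$. The other two bounds are immediate.

Suppose next that $H(r)\le nh^2$. Let $\alpha$ be the smallest element of $\mathcal D$ with $H(\alpha)\le nh^2$, so that $\alpha\le2r$. Either $\alpha=1/n$, or $\omega=h$ on $(0,\alpha/2]$. Therefore
$$h\alpha\le2\int_0^r\omega+h/n,\qquad\sqrt{H(\epsilon\vee\alpha)/n}\le\omega(\epsilon).\tag{17}$$
Choose $\lambda\in\mathcal D$ with $\lambda\asymp h/\alpha$. Then $\lambda\alpha^2+h^2/\lambda\lesssim\Gamma$.

Apply Lemma 9 with $t=C\ell$ and $\bar r=2r+\sqrt{(H(r)+t)/m}$. A suitable $R$ is available, because the grid is dyadic and all $R\ge2B$ give the same candidate. We have $\bar r\lesssim r+\omega(r)+\sqrt{\ell/n}$ and $r\omega(r)\le\int_0^r\omega$. Hence $\bar r\sqrt{\ell/n}\lesssim\Gamma$ and
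$$\mathcal E\lesssim\int_0^r\omega+\bar r\,\omega(r)+\bar r\sqrt{\ell/n}\lesssim\Gamma.$$
This proves (16).

*Selection loses little.* Condition on $S_1$ and $S_2$. There are at most $C\log^3n$ candidates. For each, let $D_c=s_\infty(c)-s_\infty(\pi_0)$, $d_c=\|u_c-u_{\pi_0}\|_2$ and $\hat d_c=\|u_c-u_{\pi_0}\|_{S_3}$. Pointwise, $|D_c|\le3B^2\|u_c-u_{\pi_0}\|$.

Apply Bernstein's inequality to $\|u_c-u_{\pi_0}\|^2$ and to $D_c$. With probability $1-\delta/2$, every candidate satisfies
$$\hat d_c\lesssim d_c+\sqrt{\ell/n},\qquad d_c\lesssim\hat d_c+\sqrt{\ell/n},\qquad|(\mathbb E_{S_3}-\mathbb E)D_c|\le C_*\big(\hat d_c\sqrt{\ell/n}+\ell/n\big).$$
The last inequality fixes $C_*$. By the definition of $\hat c$, it follows that $\mathbb Es_\infty(\hat c)\ge\mathbb Es_\infty(c)-C(d_c\sqrt{\ell/n}+\ell/n)$. Lemma 7 gives $\mathbb Es_\infty(c)\ge V(c)-\beta_\infty$ and $\mathbb Es_\infty(\hat c)\le V(\hat\pi)+\beta_\infty$. So every candidate satisfies
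$$V(c)-V(\hat\pi)\lesssim d_c\sqrt{\ell/n}+\ell/n+h_\theta h_\Sigma+T.\tag{18}$$

Taking $c=\pi_0$ proves (7). For the candidate in (16), use $d_c\le\|u_{\tilde\pi}-u_{\pi_0}\|_2+\|w\|_2$ and (10) to get
$$V(\pi)-V(\hat\pi)\le C\Gamma+C\|w\|_2\sqrt{\ell/n}-\tfrac38(\lambda\wedge1)\|w\|_2^2\lesssim\Gamma+\frac\ell{n(\lambda\wedge1)}.$$
The last term is at most $\ell/n+h^2/\lambda\lesssim\Gamma$. This proves (6). ∎

**Proof of Corollary 2.** Here $\sigma$ is general. Since $\Sigma_0\preceq B^2I$, the second term of (8) is at least $c_0\sigma^2\mathbb E[f^T\Sigma_0^{-1}f]\ge c_0\sigma^2\|f\|_2^2/B^2$. So Theorem 1 applies to $\pi_*$ with $r=B\sqrt{W/c_0}/\sigma$. Also,
$$T_\sigma\le\mathbb E(B\|\Delta\|-\sigma/2)_+\le B^2h^2/(2\sigma).$$
Finally, use $\kappa_{h,\sigma}(Ar)\le A\,\kappa_{h,\sigma}(r)$ for $A\ge1$ and change variables in (3). ∎

## C Proofs of Theorems 3 and 4

### C.1 The upper bound

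Let $\sigma=1$ and $h=h_\theta$. Use a single candidate, with any pilot, $\alpha$ chosen as in (17) for $r=2B$, $\lambda=h/\alpha$, and no radius constraint. For every $t\ge1$, Lemma 9 applies to this same candidate with $\bar r=4B+\sqrt{t/m}$. Integrating the tail bound and using (17) gives
$$\mathfrak R(\Pi)\lesssim\kappa_{h,1}(1)+n^{-1/2}+h_\theta h_\Sigma.$$
Under the hypotheses of either upper bound, $H\ge\log2$ on $(0,1/6)$. Since $h\ge n^{-1/2}$, this gives $n^{-1/2}\lesssim\kappa_{h,1}(1)$.

For the lower bounds, rescale so that $\sigma=2$, and put $h=h_\theta/2\in[n^{-1/2},1]$. Then $\kappa_{h_\theta,\sigma}=2\kappa_{h,1}$. Rewards and logged actions will take values in $\{\pm1\}$, and $|\langle\hat\theta,\phi\rangle|\le1$, so that $|e|\le2$. We always take $\hat\Sigma=I$. Except in C.3, the logged action is a uniform sign independent of $z$, so $\Sigma_0=I$. Note that $\|\phi(a)-\phi(a')\|\le3|a-a'|$.

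### C.2 The capped integral

*The class.* Let $J\ge0$ be the largest integer with $4^J\le nh^2$. For $0\le j\le J$, put $k_j=4^j$ and
$$r_j=\sup\{\epsilon\in(0,r]:H(\epsilon)\ge k_j\},\qquad c_j=(r_j-r_{j+1})/6,$$
with $\sup\emptyset=0$ and $r_{J+1}=0$. Then $r_0=r$.

The context consists of independent uniform signs $z_{j,i}$, for $0\le j\le J$ and $1\le i\le M_j=2^{k_j-1}$. Let $\Pi$ consist of the policies $\sum_jc_j\chi_j$, where $\chi_j$ ranges over the $2^{k_j}$ functions $\pm z_{j,i}$.

The features of any two policies are within $r$ everywhere. They are within $r_{j+1}$ if the policies share $\chi_0,\dots,\chi_j$. So for $r_{j+1}\le\epsilon<r_j$, the entropy is at most $\sum_{i\le j}k_i\log2\le k_j\le H(\epsilon)$, and Assumption 2 holds. On $(r_{j+1},r_j)$ we have $\min\{h,\sqrt{H/n}\}\le2^{j+1}/\sqrt n$. Hence
$$\kappa_{h,1}(r)\le12\sum_jc_j2^j/\sqrt n.\tag{19}$$

*The prior.* Draw the $\chi_j$ independently and uniformly. For a constant $\gamma\le1/8$, set
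$$\tau_j=\frac{\gamma2^j}{\sqrt n},\qquad g=\sum_j\tau_j\chi_j,\qquad b=\frac{\gamma^{3/2}}{r\sqrt n},\qquad\theta_0=(g,-b),\qquad\hat\theta=(0,-b).$$
Then $|g|\le2\gamma h$ and $b\le\gamma$, so each draw is an instance. By (19), the policy $\sum_jc_j\chi_j$ has value at least
$$\sum_jc_j\tau_j-br^2\ge\frac\gamma{12}\kappa_{h,1}(r)-\frac{\gamma^{3/2}r}{\sqrt n}.\tag{20}$$

*The learner's value.* Let $\bar g$ and $\bar\chi_j$ denote posterior means given the data. Since $\bar ga-ba^2\le\bar g^2/(4b)$, every learner satisfies
$$\mathbb EV(\hat\pi)\le\frac{\mathbb E\|\bar g\|_2^2}{4b}=\frac1{4b}\sum_j\tau_j^2\,\mathbb E\|\bar\chi_j\|_2^2\le\frac1{4b}\sum_j\tau_j^2\,\mathbb E\|\bar\chi_j\|_2.\tag{21}$$

Fix $j$ and reveal $\chi_i$ for all $i\ne j$. By Jensen's inequality, this can only increase $\mathbb E\|\bar\chi_j\|_2$. Let $P_0$ be the model with level $j$ removed from $g$, and let $\mu(a,z)\in[-3/8,3/8]$ be its mean reward. The likelihood ratio $\Lambda_\chi$ of $\chi_j=\chi$ against $P_0$ is the product, over the sample, of
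$$1+\frac{y\,a\,\tau_j\chi(z)}{1+y\mu(a,z)}.$$
Under $P_0$, given $(a,z)$, the variable $y/(1+y\mu)$ has mean $0$ and second moment $1/(1-\mu^2)$. Since $\mu$ does not involve the coordinates of level $j$,
$$\mathbb E_0[\Lambda_\chi\Lambda_{\chi'}]=\big(1+\nu\,\mathbb E[\chi\chi']\big)^n,\qquad\nu=\tau_j^2\,\mathbb E\frac1{1-\mu^2}\le2\tau_j^2.$$
Write $\Lambda_i^\pm$ for the ratios of $\chi=\pm z_{j,i}$. Then
$$\mathbb E_0(\Lambda_i^+-\Lambda_i^-)^2=2\big[(1+\nu)^n-(1-\nu)^n\big]\le4n\nu e^{n\nu}.$$
By Bayes' formula, Jensen's inequality and $n\nu\le2\gamma^2k_j$,
$$\mathbb E\|\bar\chi_j\|_2=\frac1{2M_j}\mathbb E_0\Big(\sum_i(\Lambda_i^+-\Lambda_i^-)^2\Big)^{1/2}\le\sqrt{\frac{n\nu e^{n\nu}}{M_j}}\le2\gamma\sqrt{k_j}\,e^{-k_j/4}.$$
The series $\sum_jk_j^{3/2}e^{-k_j/4}$ converges. So (21) is at most $C\gamma^3/(nb)=C\gamma^{3/2}r/\sqrt n$.

Finally, $r/\sqrt n\le\kappa_{h,1}(r)$. By (20), the Bayes regret is at least $(\gamma/12-C\gamma^{3/2})\kappa_{h,1}(r)$. A small absolute $\gamma$ proves the second claim of Theorem 3.

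### C.3 The product term

Let $\Pi$ contain the constants $\pm1/6$, and let $z$ be uniform on $N$ points. Draw independent uniform signs $s$ and $\zeta(z)$, one $\zeta(z)$ for each point. With $\tau=h/2$ and $\eta=h_\Sigma/2$, set
$$\Pr(a\mid z)=\frac{1+a\eta\zeta(z)}2,\qquad\theta_0(z)=s\tau\,(\eta,-\zeta(z)),\qquad\hat\theta=0.$$
The matrix $\Sigma_0$ has unit diagonal and off-diagonal entries $\eta\zeta(z)$, and $\|\theta_0\|\le h$. Mean rewards are at most $3/4$ in absolute value. So each draw is an instance.

Given $z$, the pair $(a,y)$ has probability $\frac14(1+a\eta\zeta)(1+ys\tau(\eta a-\zeta))$. Its average over $\zeta=\pm1$ is $1/4$.

Evaluate the learner at a fresh context $z_{n+1}$. If all $n+1$ contexts are distinct, the data are independent of $(s,\zeta(z_{n+1}))$, so the learner's expected reward is zero. Its expected value is therefore at most $(n+1)^2/N$. The constant policy $s/6$ has expected value $\tau\eta/6$. Letting $N\to\infty$ gives $\mathfrak R(\Pi)\ge hh_\Sigma/24$.

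This is the second claim of Theorem 4. The class $\{\pm1/6\}$ satisfies Assumption 2 when $H(1)\ge1$. Together with C.1 and C.2 at $r=1$, this completes the proof of Theorem 3. ∎

### C.4 An arbitrary class

Assume $N_Q(\epsilon)\ge2$, and let $z\sim Q$. Let $M_i$ be the largest size of a subset of $\Pi$ that lies in a ball of radius $2^{i+1}\epsilon$ and has pairwise distances above $2^i\epsilon$. Refining a cover one scale at a time gives $N_Q(\epsilon)\le\prod_{i\ge0}M_i$. So some $i$ has $\log M_i\ge2^{-i-1}\log N_Q(\epsilon)$.

Put $\eta=2^i\epsilon$. We obtain policies $\pi_1,\dots,\pi_M$, with $M\ge2$, whose pairwise distances lie in $(\eta,4\eta]$ and which satisfy $\eta^2\log M\ge\frac12\epsilon^2\log N_Q(\epsilon)$. For a small absolute constant $c$, set
$$b=\frac c\eta\min\Big\{h,\eta,\sqrt{\frac{\log M}n}\Big\},\qquad\theta^{(k)}=(2b\pi_k,-b),\qquad\hat\theta=\theta^{(1)}.$$
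Then $\|\theta^{(k)}-\hat\theta\|_2\le8b\eta\le h$, and mean rewards lie in $[-1/2,1/2]$. Under $\theta^{(k)}$, the regret of any policy $\hat\pi$ equals $b\|\hat\pi-\pi_k\|_2^2$. Let $P_k$ be the law of the sample. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence gives
$$\mathrm{KL}(P_k,P_1)\le\tfrac43n(8b\eta)^2\le\tfrac12\log M.$$

Birgé's inequality [15, Corollary 2.18] implies that disjoint events $A_k$ satisfy
$$\min_kP_k(A_k)\le\max\Big\{0.85,\ \max_k\mathrm{KL}(P_k,P_1)/\log M\Big\}.$$
Take $A_k=\{\|\hat\pi-\pi_k\|_2\le\eta/2\}$. This gives $\mathfrak R(\Pi)\gtrsim b\eta^2$, which proves the first claim of Theorem 4.

For the last claim, return to the normalization in its statement. We have $H(\epsilon)\le\sup_Q\log N_Q(\epsilon/3)$, with the supremum over empirical measures on at most $n$ points. The first claim then gives $\min\{h,\sqrt{H(\epsilon)/n}\}\lesssim\mathfrak R(\Pi)/\epsilon$ for $\epsilon\ge h$. Integrating yields $\kappa_{h,1}(1)\lesssim h^2+\log(1/h)\,\mathfrak R(\Pi)$. Finally, $h^2\lesssim\mathfrak R(\Pi)$ by C.3. ∎

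## D Proofs for Proper Learning

**Proof of Theorem 5.** (a) Take the construction of C.2 with $h=r=1$. Form a new problem whose context is an entire old observation $(y,a,z)$, and let the policies in $\Pi$ read only $z$. Set $\theta_0=\hat\theta=(ay,-b)$. Log a fresh uniform sign as the action, and make rewards noiseless.

Since $\mathbb E[ay\mid z]=g(z)$, every policy in $\Pi$ keeps its old value. The first stages do not depend on the draw from the prior, and the new data can be simulated from the old. A proper learner for the new problem is thus a learner for the old one with the same regret, so C.2 applies.

(b) Let $\mathcal Z=\{0,1,\dots,4n\}$ and $\eta=(4n)^{-1/q}/3$. For each $A\subset\{1,\dots,4n\}$ of size $2n$, let $\pi_A$ equal $1$ on $A\cup\{0\}$ and $1-\eta$ elsewhere. This class has feature diameter at most $(4n)^{-1/q}$ and log-cardinality at most $4n$. Its entropy is therefore at most $\epsilon^{-q}$.

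Draw $A$ uniformly. The context is $0$ with probability $1/2$ and is otherwise uniform on $A$. Set $\theta_0=\hat\theta=(1/2,0)$ at nonzero contexts, and $\theta_0(0)=-\hat\theta(0)=(h/2,0)$. Logged actions are uniform signs, $\hat\Sigma=I$, and rewards are noiseless.

The policy $\pi_A$ is optimal. The greedy policy has regret $h/2$, and $\pi_{A'}$ has regret $\eta|A\setminus A'|/(8n)$. If the data reveal $k\le n$ members of $A$, each other nonzero context belongs to $A$ with posterior probability $(2n-k)/(4n-k)\ge1/3$. So every $\pi_{A'}$ has posterior expected regret at least $\eta/12$. The Bayes regret is at least $\min\{h/2,\eta/12\}$. ∎

**Proof of Theorem 6.** Let $\sigma=1$, $h=h_\theta$, $\lambda=h/\alpha$, $t=\log(C/\delta)$ and $R=8B+\sqrt{t/m}$. Then $\alpha\le4B$, and (17) holds with $r=2B$. Decompose
$$\hat V(\pi)-V(\pi)=(\mathbb E_{S_2}-\mathbb E)\langle\xi,u_{\bar\pi}\rangle+\mathbb E\langle\xi-\Delta,u_{\bar\pi}\rangle+\mathbb E\langle\Delta,u_{\bar\pi}-u_\pi\rangle.$$

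For the first term, apply Lemma 8(b) on $S_2$ to $\{u_{\pi'}:\pi'\in\Pi_\alpha\}$, with $K(\epsilon)=H((\epsilon/2)\vee\alpha)$. For the second term, use (11). For the third term, use (12). Then apply Lemma 8(c) on $S_1$ to $\{u_{\pi'}-u_\pi:\pi,\pi'\in\Pi\}$, with $K(\epsilon)=2H(\epsilon/2)$ and $2\alpha$ in place of $\alpha$.

Uniformly over $\pi\in\Pi$, this gives
$$|\hat V(\pi)-V(\pi)|\lesssim h\alpha+\int_0^{2B}\sqrt{H(\epsilon\vee\alpha)/n}\,d\epsilon+\sqrt{t/n}+h_\theta h_\Sigma+T.$$
The claim follows from (17). ∎
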